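# Dimension-free convergence rates for robust programs from sampled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a robust program can be solved from $N$ randomly sampled constraints. The known bounds on the objective value converge like $N^{-1/m}$, where $m$ is the dimension of the uncertainty. We show that this dependence of the exponent on $m$ is not intrinsic. A single rule, which sees only the sampled constraints, recovers the optimal value and an optimal solution of every continuous subanalytic (for instance, polynomial) robust program, convex or not, with almost sure error at most $N^{-1/2+o(1)}$. For programs of finite complexity with a known tail class, we also give finite-sample upper bounds whose excess is $N^{-1/2}$ up to a logarithmic factor. The exponent $1/2$ is optimal, and for the simplest tail classes we determine the optimal power of the logarithm.

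## I. Introduction

A robust program asks for the best decision that satisfies a constraint for every value of an uncertain parameter. In data-driven verification and control, the uncertainty set or the constraint function is often unknown, and only sampled constraints are available [1]. The scenario approach [2] solves the program defined by these samples. The probability that its solution violates a new constraint is now well understood [3], [4].

Much less is known about the objective value. Building on [5], Mohajerin Esfahani, Sutter and Lygeros [6] bounded the gap between the robust value and the scenario value. Non-convex min-max problems are treated in [7], and scaling limits for linear programs with unbounded uncertainty in [8]. Wang and Jungers [9] improved the bound of [6] through a max-min reformulation. For an $m$-dimensional uncertainty, the Lipschitz bounds of [6], [9] need on the order of $\alpha^{-m}$ samples to reach accuracy $\alpha$. It is suggested in [6] that this growth is inherent in bounding the optimal value by scenario programs.

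Our starting point is a pair of observations in [9]. First, the value of a robust convex program with $d$ variables is the supremum of the values of scenario programs with only $d$ constraints. Second, the margin added to the scenario value may depend on the sample, a possibility that is not developed there. The first observation makes the robust value the endpoint of a scalar distribution. We use the second to loc ate this endpoint far more accurately than the samples approach it.

The paper has three contributions.

1. For programs of finite complexity, which include all convex programs, we give a finite-sample bound with excess $N^{-1/2}(\log N)^{O(1)}$ (Theorem 1). It is computed from many small scenario programs.
2. For all continuous subanalytic programs, we recover the value and a solution at rate $N^{-1/2+o(1)}$ (Theorem 2). No convexity, Slater condition or uniqueness is assumed, and neither a Lipschitz constant nor $m$ needs to be known.
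3. We prove matching lower bounds, and show that the assumptions of [6], [9] alone allow no exponent above $1/m$ (Theorem 3).

These results concern rates. The constants depend on the instance and on $m$, and the rule of Theorem 2 is not claimed to be efficient. That theorem holds for each fixed instance, in the spirit of universal learning [10], and it cannot be made uniform.

Several ingredients are classical. Tail expansions are known to improve on the sample maximum as an endpoint estimator [11], [12]. Our kernels follow the Müntz–Legendre construction [13], and selecting the first model in a countable list that fits the data goes back to [14]. We know of no earlier result giving a dimension-free exponent for a general class of robust programs.

Section II fixes the setting. Section III treats finite complexity, and Section IV the general case. Lower bounds are proved in Section V, and Section VI gives an example.

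**Notation.** $C$ denotes a positive constant that may change from line to line, $|E|$ is the Lebesgue measure of a set $E$, and $\mathbb B_\rho(\delta)$ is an open ball. We write $|e_N|\le N^{-1/2+o(1)}$ if $N^\sigma e_N\to0$ for every $\sigma<1/2$. The *endpoint* of a bounded random variable is its essential supremum.

## II. Preliminaries

We consider the robust program
$$
J^\star:=\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad F(x):=\max_{\delta\in\Delta}f(x,\delta)\le0 .\tag{1}
$$
Let $\delta_1,\delta_2,\dots$ be i.i.d. with law $\mathbb P$, and let $\omega_N:=(\delta_1,\dots,\delta_N)$. The scenario value is
$$
g_N(\omega_N):=\min\{c^\top x:\ x\in X,\ f(x,\delta_i)\le0,\ i\le N\}.
$$
A *rule* is a measurable function of the sampled constraints $f(\cdot,\delta_1),\dots,f(\cdot,\delta_N)$. It may use $c$ and $X$, but not $\Delta$, $\mathbb P$ or the points $\delta_i$ themselves.

**Assumption 1.** $X\subset\mathbb R^d$ is a compact box with nonempty interior, $\Delta\subset\mathbb R^m$ is compact and is the support of $\mathbb P$, $f$ is continuous, and (1) is feasible.

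A closed static constraint $x\in X_0$, such as integrality, is included by replacing $f$ with $\max\{f,\operatorname{dist}(x,X_0)\}$.

By *subanalytic* we mean globally subanalytic, that is, definable by a first-order formula from polynomials and from analytic functions restricted to compact boxes.

**Assumption 2.** $f$ is subanalytic, and $\mathbb P$ is the image of the uniform distribution on a bounded open subanalytic set $\Omega$ under a subanalytic map $\psi:\Omega\to\Delta$.

This covers piecewise polynomial constraints, matrix inequalities, and analytic constraints on compact sets. It covers bounded subanalytic densities, uniform distributions on spheres, and finite mixtures of these. We use four known facts, the first three from [15] and the last from [16], [17].

- **(S1)** Subanalytic functions are closed under composition, and under suprema and infima over subanalytic families. A subanalytic set of positive measure has nonempty interior.
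- **(S2)** For small $\alpha>0$, a subanalytic function of $\alpha$ is either zero or equal to $\alpha^\rho A(\alpha^{1/q})$. Here $\rho$ is rational, $q\ge1$ is an integer, and $A$ is a convergent power series with $A(0)\ne0$.
- **(S3)** A continuous subanalytic function on a compact set is Hölder continuous.
- **(S4)** The volume of a subanalytic family of bounded sets is a polynomial in subanalytic functions of the parameter and logarithms of positive subanalytic functions.

Following [9], let $g_k^*:=\sup_{\Delta^k}g_k$. The *complexity* of (1) is the least $k$ with $g_k^*=J^\star$. It is at most $d$ when $f$ is convex in $x$ [9, Lemma 2], and it may be infinite otherwise. For convex programs satisfying Slater and Lipschitz conditions, it is proved in [9] that
$$
J^\star\le g_N(\omega_N)+L\,\varphi^{-1}\big(1-(\beta/d)^{1/N}\big)\tag{2}
$$
with probability at least $1-\beta$. Here $L$ is a sensitivity constant, and $\varphi(\rho)$ is a lower bound on the probability of balls of radius $\rho$ centered in $\Delta$. If $\varphi(\rho)$ has order $\rho^m$, the margin has order $N^{-1/m}$.

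A valid deterministic margin is called a uniform level-set bound (ULB). Section VI shows that even the optimal ULB has an exponent of order $1/m$.

## III. Finite-sample bounds via sensitivity analysis

If the complexity is at most $k$, then $J^\star$ is the endpoint of $g_k(\omega_k)$. We first describe the tail of this variable, and then show that a shift of its endpoint is visible to first order.

### A. Tail classes

**Definition 1.** Fix rationals $\gamma,r>0$ and integers $q,B\ge1$ and $\ell\ge\nu\ge0$. The corresponding *class* $\mathcal T$ consists of the functions
$$
u(s)=\sum_{i\ge0}\sum_{j=0}^{\ell}a_{ij}\,s^{\gamma+i/q}\log^js,\qquad 0<s<1,
$$
with $|a_{ij}|\le B4^{-i}$, $|a_{0\nu}|\ge1/B$, and $a_{0j}=0$ for $j>\nu$. We set $u(s)=0$ for $s\le0$. A variable $Y$ with endpoint $y^*$ is *of class* $\mathcal T$ if $s\mapsto\Pr\{Y\ge y^*-rs\}$ belongs to $\mathcal T$. The class is *simple* if $q=1$ and $\ell=0$.

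There are countably many classes, and each is compact in the uniform norm. For each class there are $C$ and $s_0\in(0,1)$ such that all its members satisfy
$$
|u|+s|u'|+s^2|u''|\le C\ \text{ on }(0,1),\qquad |u(s)|\ge s^\gamma/C\ \text{ on }(0,s_0].\tag{3}
$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Let $Y$ be $f(x,\delta_1)$ for a fixed $x$, or $g_k(\omega_k)$ for a fixed $k$. Then the endpoint $y^*$ of $Y$ is $F(x)$ or $g_k^*$, respectively. Moreover, either $\Pr\{Y=y^*\}>0$, or $Y$ is of some class.

*Proof:* Both $f(x,\cdot)$ and $g_k$ are lower semicontinuous [9, Lemma 1]. Their nonempty strict superlevel sets are therefore relatively open and have positive probability. This identifies the endpoints.

By (S1), $Y$ is a subanalytic function of a uniform point of $\Omega$ or $\Omega^k$. Apply (S4), and expand each subanalytic function in the result by (S2). For small $\alpha>0$, we obtain
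$$
\Pr\{Y\ge y^*-\alpha\}=\alpha^\gamma\sum_{j=0}^{\ell}A_j(\alpha^{1/q})\log^j\alpha ,
$$
with $\gamma$ rational and the $A_j$ convergent power series. The left side is positive, so we can choose $\gamma$ such that some $A_j(0)$ is nonzero. Let $\nu$ be the largest such $j$. If there is no atom at $y^*$, the left side tends to zero, and hence $\gamma>0$. Substituting $\alpha=rs$ with a small rational $r$, and taking $B$ large, gives the claim. $\Box$

In the first case there is nothing to improve. If $g_k(\omega_k)=J^\star$ with probability $p>0$, then $g_N=J^\star$ with probability at least $1-(1-p)^{\lfloor N/k\rfloor}$.

### B. Sensitivity analysis

The leading coefficient of an expansion can be extracted at a cost that is polynomial in the number of terms.

**Lemma 2.** Let $a>0$, and let $w(s)=\sum_{i\ge0}\sum_{j\le\ell}w_{ij}s^{a+i/q}\log^js$, where $|w_{ij}|\le M2^{-i}$ and $w_{0j}=0$ for $j>\nu$. For every integer $R\ge1$,
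$$
|w_{0\nu}|\le C\,R^{\,q(\ell+1)(2a+1)}\Big(\sup_{(0,1)}|w|+M2^{-R}\Big),
$$
where $C$ depends only on $a,q,\ell$.

*Proof:* Put $a_i=a+i/q$ and
$$
\kappa(z)=\frac1{z+1}\Big(\frac{z-a}{z+a+1}\Big)^{\nu}\prod_{i=1}^R\Big(\frac{z-a_i}{z+a_i+1}\Big)^{\ell+1}.
$$
Since $\int_0^1s^{z+\lambda}\log^js\,ds=(-1)^jj!/(z+\lambda+1)^{j+1}$, partial fractions give a real $K\in L^2(0,1)$ with $\int_0^1K(s)s^z\,ds=\kappa(z)$. On the line $\operatorname{Re}z=-1/2$ we have $|\kappa(z)|=1/|z+1|$. Plancherel's identity for the Mellin transform thus gives $\|K\|_2=1$.

Differentiating in $z$ shows that $\int_0^1K(s)s^{a_i}\log^js\,ds=\kappa^{(j)}(a_i)$. This vanishes for $1\le i\le R$ and $j\le\ell$, and also for $i=0$ and $j<\nu$. Integrating $w$ against $K$ therefore yields
$$
|w_{0\nu}\,\kappa^{(\nu)}(a)|\le\sup|w|+CM2^{-R}.
$$
Finally,
$$
|\kappa^{(\nu)}(a)|=\frac{\nu!}{(a+1)(2a+1)^\nu}\prod_{i=1}^R\Big(1+\frac{q(2a+1)}i\Big)^{-\ell-1}\ge\frac{R^{-q(\ell+1)(2a+1)}}{C}.\qquad\Box
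$$

**Lemma 3.** For each class $\mathcal T$ there are $C,\epsilon_0>0$ with the following property. If $u,\bar u\in\mathcal T$, $\zeta\ge0$, and $|u(s-\zeta)-\bar u(s)|\le\epsilon\le\epsilon_0$ on $(0,1)$, then
$$
\zeta\le C\epsilon\log^{\Lambda}(1/\epsilon),\qquad\Lambda:=q(\ell+1)(2\gamma+3).
$$

*Proof:* We may assume $\zeta>\epsilon$. At $s=\min\{\zeta,s_0\}$ we have $u(s-\zeta)=0$, so (3) gives $s^\gamma\le C\epsilon$. Hence $\zeta$ is as small as we wish when $\epsilon_0$ is small.

Next, on $(0,1)$,
$$
s^2\,|u(s-\zeta)-u(s)+\zeta u'(s)|\le C\zeta^2.\tag{4}
$$
For $s>2\zeta$, this follows from Taylor's formula and (3). For $s\le2\zeta$, each of the three terms is bounded separately by (3). Thus $w:=s^2(u-\bar u-\zeta u')$ satisfies $|w|\le\epsilon+C\zeta^2$.

The function $w$ has the form required in Lemma 2, with $a=\gamma+1$ and with $M$ depending only on $\mathcal T$. The exponents of $s^2(u-\bar u)$ are all at least $\gamma+2$, so $w_{0\nu}=-\zeta\gamma a_{0\nu}$. Taking $R=\lceil2\log_2(1/\zeta)\rceil$ gives
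$$
\zeta\le C\log^\Lambda(1/\zeta)\,(\epsilon+\zeta^2).
$$
For small $\zeta$, the term in $\zeta^2$ is absorbed by the left side. Since $\zeta>\epsilon$, the claim follows. $\Box$

### C. Data-dependent bounds

Given numbers $Y_1,\dots,Y_n$, let $\hat S(t):=\frac1n\#\{j:Y_j\ge t\}$, and define
$$
U(\mathcal T,\epsilon):=\sup\Big\{t\ge\max_jY_j:\ \min_{u\in\mathcal T}\ \sup_{0<s<1}|\hat S(t-rs)-u(s)|\le\epsilon\Big\}.\tag{5}
$$
The condition in braces is closed in $(t,Y_1,\dots,Y_n)$, so $U$ is Borel. For fixed $t$ and a fixed sign of $a_{0\nu}$, it is a system of linear inequalities in the coefficients of $u$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, the complexity of (1) is at most $k$, and $g_k(\omega_k)$ is of class $\mathcal T$. Split $N\ge k$ samples into $n=\lfloor N/k\rfloor$ disjoint groups of size $k$, and let $Y_j$ be the scenario value of the $j$th group. For $\beta\in(0,1)$, put $\epsilon=\sqrt{\log(2/\beta)/(2n)}$. With probability at least $1-\beta$,
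$$
J^\star\le U(\mathcal T,\epsilon).
$$
On the same event, if $2\epsilon\le\epsilon_0$, then
$$
U(\mathcal T,\epsilon)\le J^\star+C\epsilon\log^\Lambda(1/\epsilon).
$$
The constants depend only on $\mathcal T$.

*Proof:* By Lemma 1, the $Y_j$ are i.i.d. with endpoint $J^\star$. Let $S(t)=\Pr\{Y_1\ge t\}$, so that $u(s):=S(J^\star-rs)$ belongs to $\mathcal T$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18], $\sup|\hat S-S|\le\epsilon$ with probability at least $1-2e^{-2n\epsilon^2}=1-\beta$. On this event, $J^\star$ belongs to the set in (5).

Suppose $t=J^\star+r\zeta$, with $\zeta\ge0$, also belongs to this set. Then some $\bar u\in\mathcal T$ satisfies $|u(s-\zeta)-\bar u(s)|\le2\epsilon$ on $(0,1)$, and Lemma 3 bounds $\zeta$. $\Box$

Knowledge of $\mathcal T$ plays the role that knowledge of $L$ and $\varphi$ plays in (2). For simple classes, one Newton step gives a better power of the logarithm, which Section V shows to be optimal.

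**Proposition 1.** In Theorem 1, let $\mathcal T$ be simple with $\gamma>2$. There are a rule $U'$ and constants $C,n_0$, depending only on $\mathcal T$ and $\beta$, such that for $n\ge n_0$, with probability at least $1-\beta$,
$$
J^\star\le U'\le J^\star+Cn^{-1/2}(\log n)^{\gamma-2}.
$$

*Proof:* Let $R=\lceil\log n\rceil$, and define $K$ by
$$
\int_0^1K(s)s^z\,ds=\kappa(z):=\frac{(z+1)(z+2)}{(z+3)^5}\prod_{i=1}^R\frac{z-(\gamma-2+i)}{z+i}.
$$
The poles of $\kappa$ are at most $-3$, and $\kappa(z)=O(|z|^{-3})$. Hence $K$ and $K'$ vanish at $0$ and $1$, and we extend $K$ by zero.

The product has modulus one on $\operatorname{Re}z=\gamma/2-1$, and modulus at most $CR^{\gamma+3}$ on $\operatorname{Re}z=-5/2$. Also, $\int K''s^z\,ds=z(z-1)\kappa(z-2)$. Plancherel's identity gives
$$
\int_0^1K^2s^{\gamma-1}ds\le C,\qquad\|K''\|_2\le CR^{\gamma+3}.
$$

On $(0,1)$, the variables $D_j=(J^\star-Y_j)/r$ have density $u'\le Cs^{\gamma-1}$. Expanding $u$ and using the zeros of $\kappa$, we get $\mathbb EK(D_1)^2\le C$, $\mathbb EK(D_1)=O(1/n)$, and
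$$
\mathbb EK'(D_1)=-\int_0^1Ku''=-a_{00}\gamma(\gamma-1)\kappa(\gamma-2)+O(1/n).
$$
Since $\prod_{i\le R}i/(i+\gamma-2)\ge R^{2-\gamma}/C$, it follows that $|\mathbb EK'(D_1)|\ge R^{2-\gamma}/C$.

Work on the event of Theorem 1 for $\beta/2$, and write $U=J^\star+r\zeta$. Let $A_0$ and $A_1$ be the averages of $K$ and $K'$ at the observable points $(U-Y_j)/r=D_j+\zeta$. The norm $\|K''\|_2$ bounds both the total variation and the $\frac12$-Hölder constant of $K'$. Therefore
$$
A_1=\mathbb EK'(D_1)+O(n^{-1/5}),\qquad A_0=\frac1n\sum_jK(D_j)+\zeta A_1+O(n^{-2/3}).
$$
By Chebyshev's inequality, $|\frac1n\sum_jK(D_j)|\le Cn^{-1/2}$ except with probability $\beta/2$. On both events, $|U-rA_0/A_1-J^\star|\le Cn^{-1/2}R^{\gamma-2}$. Adding this bound to $U-rA_0/A_1$ defines $U'$. $\Box$

For almost sure statements, the class need not be known.

**Proposition 2.** There are Borel functions $E_n:\mathbb R^n\to\mathbb R$ with the following property. If $Y_1,Y_2,\dots$ are i.i.d. copies of any variable in Lemma 1, then there is a $C$ such that, almost surely, for all large $n$,
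$$
0\le E_n(Y_1,\dots,Y_n)-y^*\le n^{-1/2}\log^Cn .
$$

*Proof:* Enumerate the classes, and put $\epsilon_n=\sqrt{(\log n)/n}$. If the largest observation occurs twice, return it. Otherwise, return $U(\mathcal T,\epsilon_n)$ for the first class whose set in (5) is nonempty. If there is no such class, or the result is infinite, return the largest observation.

If $y^*$ is an atom, the output is eventually $y^*$. Otherwise $Y$ is of some class, and there are no atoms near $y^*$, so eventually the maximum is not tied. By DKW and Borel–Cantelli, eventually $\sup|\hat S-S|\le\epsilon_n$. The first class that is correct for $Y$ then has a nonempty set, and the proof of Theorem 1 bounds its output.

It remains to exclude the finitely many earlier classes. Suppose that one of them admits pairs $(t_n,u_n)$ in (5) for infinitely many $n$, so that $|S(t_n-rs)-u_n(s)|\le2\epsilon_n$ on $(0,1)$. We have $\liminf t_n\ge y^*$, because $\max_jY_j\to y^*$. We also have $\limsup t_n\le y^*$, since otherwise a subsequence of $u_n$ would tend to zero on an interval $(0,s_1)$, contradicting (3).

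By compactness, a subsequence of $u_n$ converges to a member $u$ of the class. Then $S(y^*-rs)=u(s)$ at all continuity points of the left side, and hence on $(0,1)$ by monotonicity. The class is thus correct for $Y$, which is a contradiction. $\Box$

## IV. Recovering the robust solution

We now drop the assumption of finite complexity. Proposition 2 estimates $F(x)$ for each fixed $x$, but not uniformly in $x$, so the estimate cannot simply be minimized. Instead, we eliminate the variables one at a time, in a way that tolerates an exceptional set.

**Definition 2.** Let $h$ be a function on a box. Continuous functions $\tilde h_N$ and Borel functions $\hat h_N$ form an *approximating pair* for $h$ if

- (a) $\sup|\tilde h_N-h|=o(1/\log N)$, and
- (b) $|\hat h_N(x)-h(x)|\le N^{-1/2+o(1)}$ for almost every $x$.

**Lemma 4.** Under Assumptions 1 and 2, the functions
$$
\tilde F_N(x)=\max_{i\le N}f(x,\delta_i),\qquad\hat F_N(x)=E_N\big(f(x,\delta_1),\dots,f(x,\delta_N)\big)
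$$
almost surely form an approximating pair for $F$.

*Proof:* Property (b) follows from Proposition 2 and Fubini's theorem.

For (a), let $\iota(\rho)$ be the supremum of the radii $\iota$ such that $\psi^{-1}(\mathbb B_\rho(\delta))$ contains a ball of radius $\iota$ for every $\delta\in\Delta$. Finitely many balls of radius $\rho/2$ centered in $\Delta$ cover $\Delta$, and their preimages have nonempty interior by (S1). So $\iota$ is positive and subanalytic. By (S2), there is a $C_1$ such that $\mathbb P\{\mathbb B_\rho(\delta)\}\ge\rho^{C_1}$ for all $\delta\in\Delta$ and all small $\rho$.

Take $\rho=N^{-1/(2C_1)}$, and cover $\Delta$ by $C\rho^{-m}$ such balls. The probability that one of them contains no sample is at most $C\rho^{-m}e^{-\sqrt N}$, which is summable. By (S3), $\sup|\tilde F_N-F|$ is therefore eventually bounded by a negative power of $N$. $\Box$

### A. Minimization in one variable

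**Lemma 5.** Fix an integer $q\ge1$, $M>0$ and $\theta\in(0,1)$. There are $\tau_0>0$ and constants $C_i$ with the following property. Let $w(s)=\sum_{i\ge0}w_is^{i/q}$ with $|w_i|\le M2^{-i}$. If $|w|\le\xi\le1/2$ on $(0,1)$ outside a set of measure $\tau_0$, then $|w_i|\le C_i\xi^\theta$ for all $i$.

*Proof:* Put $z=s^{1/q}$, $R=\lceil\log_2(1/\xi)\rceil$ and $W(z)=\sum_{i\le R}w_iz^i$. Then $|W|\le(1+M)\xi$ on $[0,1]$ outside a set of measure at most $\tau=\tau_0^{1/q}$. The Remez inequality [19] gives
$$
\max_{[0,1]}|W|\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^R(1+M)\xi .
$$
By Markov's inequality for derivatives of polynomials [19], $|w_i|\le(2R^2)^i\max_{[0,1]}|W|$ for $i\le R$. For $i>R$, we have $|w_i|\le M\xi$. The claim follows for small $\tau_0$. $\Box$

**Lemma 6.** There is a procedure that, given $(\tilde h_N,\hat h_N)$ on a compact interval, returns numbers $(\bar b,\bar v)$ with the following property. Let $h$ be continuous and subanalytic, with minimum $v$ and smallest minimizer $b$. If the inputs form an approximating pair for $h$, then
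$$
|\bar b-b|+|\bar v-v|\le N^{-1/2+o(1)}.
$$
The output is Borel in any parameter on which the inputs depend in a jointly Borel way.

*Proof:* Take the interval to be $[0,1]$. Extend $h$ to $[-1,2]$ by $h(-t)=h(t)+t$ and $h(1+t)=h(1-t)+t$ for $t\in[0,1]$, and extend the inputs in the same way. This preserves the minimizers and properties (a) and (b).

*Step 1: Models.* A model is given by integers $q,i_0,B\ge1$ and rationals $r\in(0,\frac12]$ and $t_0\in[0,1]$. Put $I=[t_0-2r,t_0+2r]$. A member of the model is a triple $(b',v',\phi)$ with $b'\in[0,1]$, $|b'-t_0|\le r$ and $|v'|\le B$. Here $\phi:I\to\mathbb R$ has the form
$$
\phi(b'\pm rs)=v'+u_\pm(s),\qquad u_\pm(s)=\sum_{i\ge i_0}a_i^\pm s^{i/q}\quad(s\ge0),
$$
where $|a_i^\pm|\le B4^{-i}$ and $a_{i_0}^++a_{i_0}^-\ge1/B$. Only values $s\le3$ occur, so each model is compact in $\mathbb R^2\times C(I)$.

The *misfit* of a member to a function $g$ is the larger of
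$$
\sup_I|g-\phi|\qquad\text{and}\qquad\sup_{t\in[0,1]}\Big(v'+\frac{\max\{b'-t,0\}^B}{B}-g(t)\Big).
$$
It is Lipschitz in the member and in $g$. If the misfit to $h$ is zero, then $(b',v',\phi)=(b,v,h|_I)$.

Some model has a member with zero misfit to $h$. Indeed, expand $h-v$ on both sides of $b$ by (S2), with a common $q$. The left expansion is nonzero, because $b$ is the smallest minimizer. Let $i_0$ be the first index with a nonzero coefficient on either side. Both coefficients of that index are nonnegative, since $h\ge v$. Now take $r$ small, $t_0$ close to $b$, and $B$ large. The inequality $h(t)\ge v+(b-t)^B/B$ on $[0,b]$ follows from the left expansion near $b$, and from continuity elsewhere.

*Step 2: The procedure.* Enumerate the models, and fix a finite $1/N$-net in each. Call a net point *admissible* if its misfit to $\tilde h_N$ is at most $1/\log N$. Select the first model with an admissible point, or return $(0,0)$ if there is none. Among the admissible points of this model, choose the first $(\bar b,\bar v,\bar\phi)$ that minimizes
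$$
\operatorname{dis}_N(\phi):=\inf\Big\{\tau>0:\ \big|\{t\in I:|\hat h_N(t)-\phi(t)|>N^{-1/2+\tau}\}\big|\le\tau\Big\}.
$$
The choice is made by countably many comparisons of Borel quantities, which proves the measurability claim.

Consider the first model that has a member with zero misfit to $h$. By compactness, the misfits to $h$ in all earlier models are bounded away from zero. By (a), this model is therefore selected for all large $N$, and the net point nearest to $(b,v,h|_I)$ is admissible. By (b), the value of $\operatorname{dis}_N$ at that point tends to zero. Hence $\operatorname{dis}_N(\bar\phi)\to0$. Moreover, every limit point of the chosen members has zero misfit to $h$, so $\zeta:=(\bar b-b)/r\to0$.

*Step 3: Accuracy.* Let $u_\pm$, with coefficients $a_i^\pm$, be the series of $(b,v,h|_I)$. Let $\bar u_\pm$ be the series of the chosen member, and put
$$
w_\pm(s)=s^2\big[v-\bar v+u_\pm(s)-\bar u_\pm(s)\pm\zeta u_\pm'(s)\big].
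$$
These are power series in $s^{1/q}$ with coefficients at most $M2^{-i}$, where $M$ depends only on the model. For $2|\zeta|<s<1$, we have $h(\bar b\pm rs)=v+u_\pm(s\pm\zeta)$. The argument used for (4) then gives
$$
\big|w_\pm(s)-s^2(h-\bar\phi)(\bar b\pm rs)\big|\le C\zeta^2\qquad(0<s<1).
$$

Fix $\theta\in(\frac12,1)$ and $0<\tau\le\min\{r\tau_0/2,\,1/4\}$, with $\tau_0$ from Lemma 5. For large $N$, property (b) and Step 2 give $|h-\bar\phi|\le2N^{-1/2+\tau}$ on $I$ outside a set of measure $2\tau$. So Lemma 5 applies to $w_+$ and $w_-$, with $\xi=2N^{-1/2+\tau}+C\zeta^2$.

Let $\gamma=i_0/q$. In $w_+-w_-$ the term $v-\bar v$ cancels, and the coefficient of $s^{1+\gamma}$ is $\zeta\gamma(a_{i_0}^++a_{i_0}^-)$. Thus $|\zeta|\le C\xi^\theta$. The coefficient of $s^2$ in $w_+$ is $v-\bar v+\zeta a_q^+$, where $a_q^+=0$ if $q<i_0$. Consequently,
$$
|\zeta|+|v-\bar v|\le C\big(N^{-(1/2-\tau)\theta}+|\zeta|^{2\theta}\big).
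$$
Since $2\theta>1$ and $\zeta\to0$, the last term is absorbed for large $N$. As $\theta$ can be taken arbitrarily close to $1$, and $\tau$ arbitrarily close to $0$, the lemma follows. $\Box$

### B. Elimination of variables

We can now prove the main result. Let $x^\star$ be the lexicographically smallest optimal solution of (1).

**Theorem 2.** There are rules $\hat J_N$ and $\hat x_N$, depending only on $c$ and $X$, such that for every program satisfying Assumptions 1 and 2, almost surely,
$$
|\hat J_N-J^\star|+\|\hat x_N-x^\star\|\le N^{-1/2+o(1)}.
$$

*Proof:* We first show that approximating pairs pass through partial minimization. Let $h(y,t)$ be continuous and subanalytic on a box, with $t$ scalar, and suppose that a pair for $h$ is given. The function $h_1(y)=\min_th(y,t)$ is again continuous and subanalytic, and $\min_t\tilde h_N(y,t)$ satisfies (a) for it. By Fubini's theorem, for almost every $y$ the slices $\tilde h_N(y,\cdot)$ and $\hat h_N(y,\cdot)$ form a pair for $h(y,\cdot)$. The output $\bar v$ of Lemma 6 on these slices is Borel in $y$ and satisfies (b) for $h_1$.

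Next, let $G$ be continuous and subanalytic on $X$, with $\{G\le0\}$ nonempty, and suppose that a pair for $G$ is given. Let $\lambda$ be a known linear function, and let $T$ be a nondegenerate compact interval containing $\lambda(X)$. Substituting the pair for $G$ into
$$
H(t,x)=\max\{G(x),\ \lambda(x)-t,\ 0\}
$$
gives a pair for $H$ on $T\times X$. After $d$ partial minimizations, we have a pair for $\Phi(t)=\min_xH(t,x)$. This function is nonnegative, and it vanishes exactly when $t\ge\min\{\lambda(x):G(x)\le0\}$. That number is therefore the smallest minimizer of $\Phi$, and Lemma 6 estimates it with error at most $N^{-1/2+o(1)}$.

By Lemma 4, almost surely we may apply this construction to $G=F$ and $\lambda(x)=c^\top x$. This defines $\hat J_N$.

The optimal set of (1) is $\{G_1\le0\}$, where $G_1=\max\{F,\ c^\top x-J^\star\}$. Replacing $F$ by its pair and $J^\star$ by $\hat J_N$ gives a pair for $G_1$. The construction with $\lambda(x)=x_1$ then estimates $x_1^\star$. Continuing with $G_{j+1}=\max\{G_j,\ x_j-x_j^\star\}$ and $\lambda(x)=x_{j+1}$ gives the remaining coordinates. $\Box$

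**Corollary 1.** Suppose Assumptions 1 and 2 hold. Fix $\eta\in(0,\frac12)$, and put $t_N=N^{-1/2+\eta}$. Almost surely, for all large $N$,
$$
J^\star\le\hat J_N+t_N\le J^\star+2t_N .
$$
If the feasible set of (1) is convex and an interior point $x_0$ of it is known, then $(1-t_N)\hat x_N+t_Nx_0$ is eventually feasible for every $\delta\in\Delta$, and its cost is $J^\star+O(t_N)$.

*Proof:* By Theorem 2, both errors are $o(t_N)$. The given point equals $(1-t_N)x^\star+t_Nx_0'$ with $x_0'\to x_0$, so it is eventually a convex combination of feasible points. $\Box$

## V. Lower bounds

All three lower bounds use the one-variable programs
$$
\min\{x\in[-3,3]:\ h(\delta)\le x\ \ \forall\delta\in\Delta\}.\tag{6}
$$
These have complexity one and value $\max h$, and a rule sees only the numbers $h(\delta_i)$.

**Theorem 3.**

1. Let $m\ge4$, and let $\delta$ be uniform on the unit ball. No rule satisfies $\sqrt N(\hat J_N-J^\star)\to0$ in probability for every affine $h$ with $|h|\le2$.
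2. Let $m\ge5$, and let $\delta$ be uniform on the unit ball. There are $c_0>0$ and a simple class with $\gamma=m/2$ such that the following holds for all large $N$. If a rule $U$ satisfies $\Pr\{U\ge J^\star\}\ge3/4$ for every polynomial program (6) of this class, then for one of these programs
$$
\Pr\big\{U\ge J^\star+c_0N^{-1/2}(\log N)^{\gamma-2}\big\}\ge1/2 .
$$
3. Let $\delta$ be uniform on $[0,1]^m$, and let $\sigma>1/m$. No rule satisfies $N^\sigma(\hat J_N-J^\star)\to0$ in probability for every $1$-Lipschitz $h:[0,1]^m\to[0,1]$.

*Proof:* For the first two parts we use Le Cam's two-point method. Let $\pi_\zeta$, $0\le\zeta\le\zeta_1$, be densities whose square roots are absolutely continuous in $\zeta$, with Fisher information at most $\mathcal I$. Minkowski's inequality gives $\|\sqrt{\pi_{\zeta_1}}-\sqrt{\pi_0}\|_2\le\zeta_1\sqrt{\mathcal I}/2$. The total variation distance between samples of size $N$ from $\pi_0$ and $\pi_{\zeta_1}$ is therefore at most
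$$
\zeta_1\sqrt{N\mathcal I}/2.\tag{7}
$$

*Part 1.* Let $h$ be $\mu$ plus the first coordinate of $\delta$, with $\mu\in[0,1]$. This is a location family with density proportional to $(1-y^2)^{(m-1)/2}$, and its Fisher information $\mathcal I$ is finite for $m\ge4$. Put $\zeta_1=1/(2\sqrt{N\mathcal I})$, and let $e_N(\mu)$ be the probability of an error of at least $\zeta_1/2$. By (7), $e_N(\mu)+e_N(\mu+\zeta_1)\ge3/4$. Hence $\int_0^1e_N$ does not tend to zero, and by dominated convergence $e_N$ cannot tend to zero pointwise.

*Part 2.* Define the polynomial $\chi$ of degree $R-1$ by $\chi(\sin^2\vartheta)=(\sin R\vartheta/(R\sin\vartheta))^2$. On $[0,1]$ we have $0\le\chi(s)\le\min\{1,1/(R^2s)\}$, and $|\chi'|\le2R^2$ by Markov's inequality. Let $Q=(1-s)\chi^m$. Then $Q(0)=1$, $Q(1)=0$ and $|Q'|\le CR^2\chi^{m-1}$ on $[0,1]$. Put
$$
T_\zeta(s)=s+\zeta Q(s),\qquad h_\zeta(\delta)=-T_\zeta(\|\delta\|^2).
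$$

Bernstein's growth inequality [19] gives $|Q|\le C^R$ on the complex disc of radius $2$. Take $R=\lfloor c_1\log N\rfloor$ with $c_1>0$ small. Uniformly in $0\le\zeta\le N^{-1/3}$, the map $T_\zeta$ then tends to the identity on this disc. For large $N$, we thus have $J^\star=-\zeta$.

The variable $\|\delta\|^2$ has density $\gamma s^{\gamma-1}$. For $0<\alpha<1/4$, it follows that
$$
\Pr\{h_\zeta\ge J^\star-\alpha\}=\big(T_\zeta^{-1}(\zeta+\alpha)\big)^\gamma=\alpha^\gamma A(\alpha),
$$
where $A$ is analytic on the unit disc and tends to $1$ uniformly there. By Cauchy's estimates, all these programs belong to one simple class with $r=1/4$.

The density of $-h_\zeta$ at $y=T_\zeta(s)$ is $\gamma s^{\gamma-1}/T_\zeta'(s)$. It is supported on $[\zeta,1]$ and vanishes continuously at $\zeta$. At fixed $y$ we have $\partial s/\partial\zeta=-Q/T_\zeta'$, so the score is at most $C(|Q|/s+|Q'|)$ in absolute value. Splitting the integral at $s=R^{-2}$, and using $\gamma>2$, we obtain
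$$
\mathcal I\le C\int_0^1\big(Q^2s^{\gamma-3}+Q'^2s^{\gamma-1}\big)ds\le CR^{4-2\gamma}.
$$
For $\zeta_1=c_0N^{-1/2}(\log N)^{\gamma-2}$ with $c_0$ small, (7) is at most $1/4$. The event $\{U\ge0\}$ has probability at least $3/4$ under $h_0$. It therefore has probability at least $1/2$ under $h_{\zeta_1}$, for which $J^\star=-\zeta_1$.

*Part 3.* Suppose that such a rule exists. Write $s=\|\delta\|_\infty$, and start with $h_1=0$ and $b_1=1$. Assume that $h_j$ is a nonincreasing $1$-Lipschitz function of $s$ that is constant on $[0,b_j]$. Choose $N_j\ge j$ so large that $r_j:=(2^{-j}/N_j)^{1/m}$ satisfies $4N_j^{-\sigma}\le r_j\le b_j$, and that under $h_j$ the error exceeds $N_j^{-\sigma}$ with probability at most $2^{-j}$. Set
$$
h_{j+1}=h_j+\min\{\max\{r_j-s,0\},\,r_j/2\},\qquad b_{j+1}=r_j/2 .
$$

The limit $h$ is $1$-Lipschitz with values in $[0,1]$. It agrees with $h_j$ for $s\ge r_j$, and $\max h\ge\max h_j+r_j/2$. With probability at least $1-2^{-j}$, none of the first $N_j$ samples has $s<r_j$. Under $h$, the error at sample size $N_j$ is therefore at least $N_j^{-\sigma}$ with probability at least $1-2^{1-j}$. This is a contradiction. $\Box$

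**Remark 1.** The programs in part 3 satisfy the convexity, Slater, Lipschitz and regularity conditions behind (2). These conditions therefore cannot replace Assumption 2. Theorem 2 also cannot be uniform over instances. The piecewise affine functions $0$ and $\max\{(2N)^{-1/m}-\|\delta\|_\infty,0\}$ produce the same $N$ observations with probability at least $1/2$.

## VI. An illustrative example

Consider the example of [9] in higher dimension:
$$
\min x_2\quad\text{s.t.}\quad|x_1+b^\top\delta|\le x_2\ \ \forall\delta\in\Delta,\qquad x\in[-3,3]^2 .
$$
Here $\delta$ is uniform on the unit sphere $\Delta\subset\mathbb R^m$, with $m\ge6$, and $b$ is unknown with $1\le\|b\|\le2$. We have $J^\star=\|b\|$, the complexity is two, and
$$
g_N=\tfrac12\big(\max_ib^\top\delta_i-\min_ib^\top\delta_i\big).
$$

Near zero, $\|b\|\mp b^\top\delta$ has density $s^{(m-3)/2}$ times a positive analytic function. By the classical limit law for extremes, $N^{2/(m-1)}(J^\star-g_N)$ converges in law to a positive multiple of $Z_1^{2/(m-1)}+Z_2^{2/(m-1)}$, where $Z_1,Z_2$ are independent standard exponential variables. This limit is continuous. Hence every deterministic margin that is valid at a fixed confidence level overshoots $J^\star$ by at least a constant times $N^{-2/(m-1)}$, with probability bounded away from zero.

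Convolving the two densities gives $\Pr\{g_2\ge J^\star-\alpha\}=\alpha^{m-1}A(\alpha)$ for small $\alpha$, with $A$ analytic and $A(0)>0$. Thus $g_2$ is of a simple class with $\gamma=m-1$, and by scaling one class serves all admissible $b$. At fixed confidence, the sample sizes that give an excess of at most $\alpha$ have the following orders.

| Bound | Sample size as $\alpha\to0$ |
|---|---|
| Lipschitz bound (2) | $\alpha^{-(m-1)}$ |
| Scenario value plus the optimal ULB | $\alpha^{-(m-1)/2}$ |
| Proposition 1 | $\alpha^{-2}\log^{2m-6}(1/\alpha)$ |

The last bound uses only the class and the values of scenario programs with two sampled constraints.

## VII. Conclusions

Sampled constraints determine the value and a solution of any continuous subanalytic robust program at rate $N^{-1/2+o(1)}$, whatever the dimension of the uncertainty. For programs of finite complexity, the max-min reformulation of Wang and Jungers leads to finite-sample bounds in which the dimension affects only the constants and a power of $\log N$. That power cannot be removed. It remains open to find an efficient rule attaining Theorem 2, and to obtain finite-sample bounds of this order for programs of infinite complexity.
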